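# Polarized Ensemble Kalman Inversion from the Prior: Global Convergence to Multiple Solutions and the Weights of the Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized ensemble Kalman inversion (PEKI) is meant to split one ensemble among all the solutions of a nonlinear inverse problem. Existing analysis controls a single update of clusters that are assumed to have formed already. We prove that they do form, for the unmodified finite-ensemble iteration started from independent prior samples, in the limit of small noise $\sigma$ and small polarization radius $\kappa$. In short runs, almost every particle that starts in the Gauss–Newton basin of a generic solution reaches that solution with accuracy $O(\sigma\log\log(1/\sigma))$. The number of iterations needed is $\log_2\log(1/\sigma)+O(1)$, and the ensemble size need only satisfy $J\kappa^d\to\infty$. In long runs, a polynomially large ensemble follows the gradient flow of the misfit for any smooth bounded forward map with bounded first and second derivatives. In both regimes the limiting cluster weights are the prior masses of the basins of attraction, whenever these basins exhaust the prior. They differ in general from the posterior weights. All results hold with and without perturbed observations.

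## 1. Introduction

Symmetry or strong nonlinearity in a forward model can make several distant parameter values explain the data equally well. Ensemble Kalman inversion (EKI) [14] is attractive when the model is a black box, because it needs no derivatives. However, it moves all particles with one gain matrix, which cannot represent the different slopes of the model at different solutions.

Yang and Wu [20], following [5, 19], give each particle its own gain, computed from neighbors weighted by a Gaussian kernel of radius $\kappa$. In their experiments, a sample from the prior breaks up within a few iterations into clusters around the solutions. Their theory bounds the one-step interaction of separated clusters and treats residuals for linear maps. It leaves open whether clusters form, whether every solution receives one, how accurate they are, and what their sizes mean.

Two obstacles stand in the way. First, the gain approximates a derivative only while the neighbors of a particle are spread in every direction, and the iteration itself destroys this spread. Second, the gain varies on the scale $\kappa$. A direct Gronwall argument for the small-step dynamics therefore loses a factor $e^{C/\kappa}$.

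We overcome these obstacles in two scaling regimes. The main contributions are the following.

- **Short runs.** PEKI follows the Gauss–Newton iteration from the prior down to the noise level, at all generic solutions simultaneously. The iteration count is sharp up to an additive constant (Theorem 3.3).
- **Long runs.** PEKI follows the gradient flow with polynomially many particles, and then remains near the local minimizers it has reached. No convexity or identifiability is assumed (Theorem 3.4).
- **Weights and radius.** The cluster weights are basin masses (Corollary 3.5), and the theorems give a priori scalings for $\kappa$.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 draws the consequences for the radius. Section 5 gives two examples and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Particle-dependent updates in ensemble Kalman methods

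Local ensembles were used for multimodal inversion in [21], and kernel-weighted covariances for sampling in [16]. Polarization was introduced for consensus-based methods in [5].

The closest results are those of Wacker [19] and of Yang and Wu [20]. Wacker shows that the locally weighted regression slope of a *fixed* continuous distribution tends to the true derivative as the bandwidth vanishes. This suggests the limiting dynamics obtained here. It does not control a finite ensemble that evolves and collapses. The estimates of [20] apply to finite ensembles, but they concern one step and a given partition into clusters.

For EKI with a global covariance, convergence theory includes [17, 4, 10] in the linear case and [9], with inflation, in the nonlinear case. The relation to Gauss–Newton and Levenberg–Marquardt methods is reviewed in [8]. These works do not address the splitting of an ensemble among several solutions.

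### 2.2 Other ingredients

Sending the particle number to infinity while the kernel concentrates is the moderate-interaction limit of Oelschläger [15]. For Stein variational gradient descent, the concentration limit was recently established at the mean-field level in [7], where the joint particle limit is described as open.

Our long-run proof follows the consistency-and-stability scheme of vortex methods [2], with a high-order reference solution as in Strang [18]. The covering argument of Lemma A.1 is familiar from kernel regression [11]. Lemma B.2 adapts the volume estimates of complex dynamics [13, 12]. The example behind Proposition 3.2 is Ueda's symmetric product, used for the same purpose by Dinh and Sibony [12].

## 3. Methodology

### 3.1 General inverse problem

Let $\mathcal G:\mathbb R^d\to\mathbb R^{d_y}$ be the forward map and $\pi_0$ the prior density. The data are $y=y_0+\sigma b$, where $y_0$ is the noise-free observation and $b$ is a fixed realization of the standardized noise. The noise covariance is $\Gamma=\sigma^2I$. We write
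$$
r=\mathcal G-y_0,\qquad \Phi=\tfrac12|r|^2,\qquad A(x)=\mathcal G'(x).
$$
A covariance $\sigma^2\Gamma_0$ and a fixed non-Euclidean kernel metric reduce to this setting by linear changes of variables.

### 3.2 Polarized ensemble Kalman inversion

The particles $\theta_0^{(1)},\dots,\theta_0^{(J)}$ are drawn independently from $\pi_0$. Let $\mu_n$ be their empirical measure at iteration $n$. The local measure at $x$ is
$$
\mu_n^x=\sum_jw_j(x)\,\delta_{\theta_n^{(j)}},\qquad
w_j(x)\propto\exp\Big(-\frac{|\theta_n^{(j)}-x|^2}{2\kappa^2}\Big),\qquad \sum_jw_j(x)=1 .
$$
Put $D(x)=1-\sum_jw_j(x)^2$, and let $\operatorname{Cov}_x$ denote covariance for $z\sim\mu_n^x$. For a run of $N$ iterations set $s=\sigma\sqrt N$. The method of [20], without its optional regularization, is
$$
\begin{aligned}
K_n(x)&=\operatorname{Cov}_x(z,r)\big(\operatorname{Cov}_x(r,r)+D(x)s^2I\big)^{-1},\\
\theta_{n+1}^{(i)}&=\theta_n^{(i)}-K_n(\theta_n^{(i)})\big(r(\theta_n^{(i)})-\sigma b-s\zeta_n^{(i)}\big).
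\end{aligned}\tag{3.1}
$$
The $\zeta_n^{(i)}$ are independent standard Gaussian vectors in the stochastic version and zero in the deterministic version.

All limits are taken as $\sigma\to0$, with $N,\kappa,J$ depending on $\sigma$. We write $X_n=\theta_n^{(\iota)}$, where $\iota$ is an independent uniform index. The probability of an event concerning $(X_n)$ is thus the expected fraction of particles for which it occurs.

### 3.3 Global properties of PEKI

#### 3.3.1 Short runs

Let $d_y\ge d$. Where $A(x)$ is injective, the Gauss–Newton map is $F(x)=x-A(x)^+r(x)$. Near a zero $\theta^*$ of $r$ with injective Jacobian,
$$
F(\theta^*+u)=\theta^*+Q(u)+O(|u|^3),\qquad Q(u)=\tfrac12A(\theta^*)^+\mathcal G''(\theta^*)[u,u].
$$
Powers of $F$ and $Q$ denote iterates.

**Definition 3.1 (Regular solution).** Such a zero $\theta^*$ is *regular* if

1. $Q(u)\ne0$ for all $u\ne0$, and
2. for some $m\ge2$, the polynomial $\det (Q^m)'$ vanishes to order at most $2^m-2$ at every $u\neq0$.

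Its *Gauss–Newton basin* is the open set $B=\{x:F^n(x)\to\theta^*\}$.

**Proposition 3.2 (Regularity is generic).** In every dimension, the quadratic maps $Q$ that violate Definition 3.1 lie in a proper algebraic subset of the space of homogeneous quadratic maps.

**Theorem 3.3 (Convergence to all regular solutions).** Let $\mathcal G$ be real analytic with $|\mathcal G(x)|\le Ce^{C|x|^2}$, and let $\pi_0$ be any probability density. Assume, for some $\varepsilon\in(0,1)$ and $C>0$,
$$
\kappa^{4-\varepsilon}\le N\sigma^2\le C\kappa^3,\qquad J\kappa^d\to\infty,\qquad \log N=o(\log(1/\sigma)).\tag{3.2}
$$
If $d_y>d$, assume also $N\sigma^2\ge\kappa^3/C$. Let $\theta^*$ be any regular solution and $B$ its basin.

(i) If $N-\log_2\log(1/\sigma)\to+\infty$, then for every $L=L(\sigma)\to\infty$,
$$
\mathbb P\big(X_0\in B,\ |X_N-\theta^*|>LN\sigma\big)\to0 .
$$

(ii) If $N-\log_2\log(1/\sigma)\to-\infty$, then for every $\alpha>0$,
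$$
\mathbb P\big(X_0\in B,\ |X_N-\theta^*|\le\sigma^\alpha\big)\to0 .
$$

The proof compares two rates. Gauss–Newton orbits approach $\theta^*$ like $\exp(-c2^n)$. Regularity implies that their distribution can degenerate in shape only like $\exp(-C\beta^n)$, with $\beta<2$. The local covariances therefore remain well enough conditioned until the particles reach the noise level.

#### 3.3.2 Long runs

Now $d_y$ is arbitrary. Let $\varphi_t$ be the flow of $\dot x=-\nabla\Phi(x)$.

**Theorem 3.4 (Gradient-flow limit and trapping).** Let $\mathcal G$ be smooth, with $\mathcal G,\mathcal G',\mathcal G''$ bounded. Let $\pi_0$ be smooth and positive, with finite moments of all orders. Assume
$$
N=\sigma^{-2},\qquad \kappa\to0,\qquad \kappa^{-2d-6}\le J\le\kappa^{-C}\ \text{ for some } C.
$$

(i) If $\kappa^2/\sigma^2\to T\in[0,\infty)$, then $X_N-\varphi_T(X_0)\to0$ in probability.

(ii) Suppose $\sigma\ll\kappa\ll\sqrt\sigma$. Let $\theta^*$ be a strict local minimizer of $\Phi$, and let $B=\{x:\varphi_t(x)\to\theta^*\}$. Then for every $\delta>0$,
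$$
\mathbb P\big(X_0\in B,\ |X_N-\theta^*|>\delta\big)\to0 .
$$

The linearized particle interaction has size $1/\kappa$. For the Gaussian kernel, its leading part is given by the third derivative of that kernel, which is a symmetric tensor and an odd function. The leading part is therefore skew-symmetric, and this removes the factor $e^{C/\kappa}$.

#### 3.3.3 Cluster weights

**Corollary 3.5 (Weights are basin masses).** In the setting of Theorem 3.3(i) or 3.4(ii), let $\theta_1^*,\theta_2^*,\dots$ be distinct points to which that theorem applies, with basins $B_1,B_2,\dots$. With probability tending to one, any fixed neighborhood of $\theta_k^*$ contains a fraction at least $\pi_0(B_k)-o(1)$ of the final ensemble. If $\sum_k\pi_0(B_k)=1$, then
$$
\mu_N\longrightarrow\sum_k\pi_0(B_k)\,\delta_{\theta_k^*}\qquad\text{weakly, in probability.}
$$

This follows from the theorems, Markov's inequality, and the law of large numbers for $\mu_0(B_k)$.

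**Remark 3.6 (Clusters with large misfit).** In long runs, the weight of a local minimizer does not involve its misfit. Clusters that fit the data poorly thus arise even without perturbed observations. Yang and Wu observe such clusters in their Rastrigin test and suggest the perturbations as a contributing cause. That test lies outside our hypotheses, but the corollary offers a different explanation.

## 4. Choice of the Polarization Radius

The theorems give the following admissible scalings.

| Run | Iterations $N$ | Radius $\kappa$ | Ensemble size $J$ |
|---|---|---|---|
| Short, $d_y=d$ | $\lceil2\log_2\log(1/\sigma)\rceil$ | $\sigma^\gamma$, $\frac12<\gamma<\frac23$ | $\gg\kappa^{-d}$ |
| Short, $d_y\ge d$ | $\lceil2\log_2\log(1/\sigma)\rceil$ | $\asymp(N\sigma^2)^{1/3}$ | $\gg\kappa^{-d}$ |
| Long, any $d_y$ | $\sigma^{-2}$ | $\sigma^\gamma$, $\frac12<\gamma<1$ | $\lceil\kappa^{-2d-6}\rceil$ |

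The cube-root rule balances two errors in the gain: the damping error $s^2/\kappa^2$ and the curvature error $\kappa^4/s^2$ (Lemma A.2). The condition $J\kappa^d\to\infty$ says that a typical initial kernel contains many particles, in line with the effective-sample-size guideline of [20].

For long runs the lower limit on $\kappa$ is sharp. By Theorem 3.4(i), PEKI returns the prior when $\kappa\ll\sigma$.

## 5. Examples

### 5.1 Himmelblau inverse problem

The first test in [20] has $\mathcal G(\theta)=(\theta_1^2+\theta_2,\ \theta_1+\theta_2^2)$, $y_0=(11,7)$, and the uniform prior on $[-6,6]^2$. Its solutions are $(3,2)$ and, approximately, $(-2.81,3.13)$, $(-3.78,-3.28)$ and $(3.58,-1.85)$.

At each solution $\theta_1\theta_2\ne0$ and $\det A=4\theta_1\theta_2-1\ne0$. The map $Q(u)=A^{-1}(u_1^2,u_2^2)$ has no nonzero root, and $\det(Q^2)'$ is a nonzero multiple of
$$
u_1u_2\,(2\theta_2u_1^2-u_2^2)\,(2\theta_1u_2^2-u_1^2).
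$$
This form has no repeated factor, so all four solutions are regular with $m=2$.

With the first row of the table, PEKI therefore places a positive fraction of its particles within $O_{\mathbb P}(\sigma\log\log(1/\sigma))$ of each solution.

### 5.2 Cluster weights and posterior weights

Take $\mathcal G(\theta)=\theta^2$, $y_0=1$, and the uniform prior on $[-2,6]$. The posterior tends to $\frac12\delta_{-1}+\frac12\delta_1$. Both solutions are regular, and their Newton basins are the two open half-lines. In short runs PEKI therefore tends to $\frac14\delta_{-1}+\frac34\delta_1$, however large the ensemble is.

## 6. Conclusions

We have shown that PEKI, started from the prior, separates into clusters that converge to the different solutions. It behaves as a multistart Gauss–Newton method in short runs and as a multistart gradient method in long runs. Cluster sizes measure basins of attraction and should not be read as posterior probabilities.

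The results are asymptotic, and the ensemble sizes grow exponentially with $d$. Theorem 3.3 excludes degenerate second derivatives, and Theorem 3.4(ii) gives no rate. We do not treat a fixed radius, intermediate numbers of iterations, or the shape of the clusters at the noise scale.

## Appendix A. Local estimates for the gain

A *cell* is a half-open cube of the grid $\kappa\mathbb Z^d$, and $\square(x)$ is the cell containing $x$. We drop the iteration index and write
$$
u=\frac{z-x}\kappa,\qquad M(x)=\int e^{|u|^2/4}\,\mu^x(dz),\qquad W(x)=\int e^{-|u|^2/4}\,\mu(dz),\qquad f(u)=e^{-3|u|}.
$$

**Lemma A.1 (Arbitrary ensembles).** The following hold with constants depending only on $d$.

(a) $M(x)\le CW(x)/\mu(\square(x))$, and $\int M\,d\mu\le C$.

(b) Let $0\le\mu'\le\mu$ and $\Lambda\ge1$. Outside a union of cells of $\mu'$-mass at most $C/\Lambda$,
$$
M(x)\le C\Lambda,\qquad \mu^x\ge(C\Lambda)^{-1}\mu'(\,\cdot\mid\square(x)).
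$$

(c) If $\square(x)$ contains at least two particles, then $D(x)\ge c>0$.

*Proof.* The normalizing constant $\int e^{-|u|^2/2}d\mu$ lies between $e^{-d/2}\mu(\square(x))$ and $W(x)$. Also $\sum_\square\sup_\square W\le C$. This gives (a). It gives (b) after discarding the cells with $\sup_\square W>\Lambda\mu'(\square)$.

For (c), use $D\ge1-\max_jw_j$. All unnormalized weights are at most $1$, and two of them are at least $e^{-d/2}$. ∎

**Lemma A.2 (The gain as a regression).** Assume the hypotheses of Theorem 3.3. Let $x$ range over a compact set on which $A=A(x)$ is injective, and suppose $D(x)\ge c$. Put $S=\operatorname{Cov}_x(r,r)$, $H=S+Ds^2I$ and $M=M(x)$. For small $\kappa$:

(a) $|K-A^+SH^{-1}|\le C\sqrt M\,\kappa^2/s$.

(b) If $\operatorname{Cov}_x(z,z)\succeq\delta^2I$ with $0<\delta\le\kappa$, then $|K-A^+|\le CM(s^2/\delta^2+\kappa^2/\delta)$.

(c) Suppose that $M$ stays bounded, $D\to1$, $s^2/\kappa^3\to\tau$, and the moments of $u$ under $\mu^x$ up to order four tend to the standard Gaussian ones. Then $K=A^++\kappa K_1(x)+o(\kappa)$, where $K_1$ is a smooth function depending only on $\mathcal G$ and $\tau$.

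*Proof.* Let $h(z)=r(z)-r(x)-A(z-x)$. Taylor's theorem for $\kappa|u|\le1$, and the growth bound otherwise, give
$$
h=\tfrac12\kappa^2\mathcal G''(x)[u,u]+O(\kappa^3e^{|u|^2/8}).
$$
Hence $\int|h|^2d\mu^x\le CM\kappa^4$. By Cauchy–Schwarz, $\operatorname{Cov}_x(h,r)=PS^{1/2}$ with $|P|\le C\sqrt M\kappa^2$. Since $z-x=A^+(r(z)-r(x)-h)$,
$$
K=A^+SH^{-1}-A^+PS^{1/2}H^{-1}=A^+-A^+\big(Ds^2I+\operatorname{Cov}_x(h,r)\big)H^{-1}.\tag{A.1}
$$
The first form proves (a).

(b) Let $\Pi=AA^+$ and $\Pi^\perp=I-\Pi$, so that $A^+=A^+\Pi$. Since $\kappa^2\le s$, every vector $v$ satisfies
$$
\delta|A^\top v|\le\operatorname{Var}_x(v\cdot Az)^{1/2}\le|S^{1/2}v|+C\sqrt M\kappa^2|v|\le C\sqrt M\,|H^{1/2}v| .
$$
Thus $|\Pi H^{-1/2}|\le C\sqrt M/\delta$. The second form of (A.1) now gives the claimed bound for $(K-A^+)\Pi$.

Next, $\Pi^\perp r-\Pi^\perp h$ is constant, so $|S^{1/2}\Pi^\perp|\le C\sqrt M\kappa^2$. As $S$ and $H$ commute, the first form of (A.1) gives
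$$
|(K-A^+)\Pi^\perp|=|K\Pi^\perp|\le CM(\kappa^2/\delta+\kappa^4/s^2).
$$
If $\Pi^\perp\ne0$, then $d_y>d$, and $\kappa^4/s^2\le C\kappa\le C\kappa^2/\delta$.

(c) Let $V$ be the covariance of $\frac12\mathcal G''(x)[u,u]$ for standard Gaussian $u$. Odd Gaussian moments vanish, so $\operatorname{Cov}_x(h,u)=o(\kappa^2)$. Consequently
$$
\operatorname{Cov}_x(h,r)\Pi=o(\kappa^3),\qquad \operatorname{Cov}_x(h,r)\Pi^\perp=\kappa^4(V+o(1))\Pi^\perp .
$$
Relative to $(\Pi,\Pi^\perp)$, the diagonal blocks of $H$ are $\kappa^2(AA^\top+o(1))$ and $\kappa^3(\tau I+o(1))$. The off-diagonal blocks are $o(\kappa^3)$.

So $H^{-1}$ has diagonal blocks $\kappa^{-2}((AA^\top)^++o(1))$ and $\kappa^{-3}(\tau^{-1}I+o(1))$, and off-diagonal blocks $o(\kappa^{-2})$. Substitution in (A.1) gives
$$
K_1=-\tau A^+(AA^\top)^+-\tau^{-1}A^+V\Pi^\perp .
$$
If $d_y>d$, then $\tau>0$. If $d_y=d$, all terms involving $\Pi^\perp$ are absent. ∎

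## Appendix B. Proofs for short runs

Translate so that $\theta^*=0$. By passing to subsequences we may assume that $s^2/\kappa^3$ converges.

The analytic function $\det(A^\top A)$ is nonzero at $0$. The function $\det F'$ is a quotient of analytic functions, and it is not identically zero because $\det Q'$ is not. So $F$ is a local diffeomorphism on an open set of full measure. In particular, $\nu_n=F^n_\#\pi_0$ has a density for every $n$.

Let $\mathcal F$ be the $\sigma$-field generated by the initial ensemble and all perturbations. Given $\mathcal F$, the law of $X_n$ is $\mu_n$.

### B.1 The first iterations

**Lemma B.1.** Fix $n$. Then $X_n-F^n(X_0)\to0$ in probability. Moreover, on an enlarged probability space there is $Z\sim\nu_n$, independent of $\mathcal F$, with $X_n-Z=o_{\mathbb P}(\kappa)$.

*Proof.* For $n=0$, partition space into cubes of side $a\kappa$, where $a\to0$ and $J(a\kappa)^d\to\infty$. Summing over the cubes that meet a fixed ball,
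$$
\mathbb E\sum|\mu_0(\text{cube})-\pi_0(\text{cube})|\le C\big(J(a\kappa)^d\big)^{-1/2}\to0 .
$$
Given $\mathcal F$, we can therefore couple $X_0$ with $Z\sim\pi_0$ so that they lie in the same cube with probability $1-o(1)$.

Assume the claim for $n$. Let $p$ be $e^{-|u|^2/4}$ or a polynomial times $e^{-|u|^2/2}$. Let $(X',Z')$ be a copy of $(X_n,Z)$, conditionally independent given $\mathcal F$. For fixed $a\le1$, on the event $\{|X_n-Z|\le a\kappa,\ \nu_n(Z)\le\Lambda\}$,
$$
\Big|p\Big(\frac{X'-X_n}\kappa\Big)-p\Big(\frac{Z'-Z}\kappa\Big)\Big|
\le C\big(a+\mathbf 1_{|X'-Z'|>a\kappa}\big)\Big[f\Big(\frac{X'-Z}\kappa\Big)+f\Big(\frac{Z'-Z}\kappa\Big)\Big].
$$
The variable $Z$ is independent of $(X',Z')$. Integrating over it first bounds the expectation on this event by $C\Lambda\kappa^d(a+o(1))$. Let $a\to0$ and then $\Lambda\to\infty$. Since approximate identities converge in $L^1$, we obtain
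$$
\kappa^{-d}\int p\Big(\frac{z-X_n}\kappa\Big)\mu_n(dz)-\nu_n(Z)\int p\ \longrightarrow\ 0\quad\text{in probability.}
$$

Now $\nu_n(Z)>0$ almost surely. Hence the local moments at $X_n$ tend to the Gaussian ones and $M(X_n)$ is tight. Also $D(X_n)\to1$, because $J\kappa^d\to\infty$. Lemma A.2(c) and $s=o(\kappa)$ give
$$
X_{n+1}=F_\kappa(X_n)+o_{\mathbb P}(\kappa)=F_\kappa(Z)+o_{\mathbb P}(\kappa),\qquad F_\kappa=F-\kappa K_1r .
$$
This proves the first claim for $n+1$.

The law of $F_\kappa(Z)$ tends to $\nu_{n+1}$ in total variation. To see this, approximate $\nu_n$ in $L^1$ by finitely many continuous pieces, each supported in a small ball on which $F$ is a diffeomorphism. On each ball $F_\kappa\to F$ in $C^1$, and the change-of-variables formula applies. A maximal coupling, using only $Z$ and fresh randomness, gives the new variable. ∎

### B.2 Gauss–Newton orbits near a regular solution

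We use two standard facts.

- **Sublevel sets [6].** If $|p^{(k)}|\ge1$ on an interval, with $k\ge1$, then $\{|p|<\eta\}$ has length at most $C_k\eta^{1/k}$.
- **Gabrielov's theorem [3, Theorem 3.14].** The fibers of an analytic map restricted to a compact ball have a uniformly bounded number of connected components.

**Lemma B.2.** Let $\varepsilon_0>0$. There are $\Omega\subset B$ with $\pi_0(B\setminus\Omega)\le\varepsilon_0$, constants $n_0$, $C$ and $\beta\in(1,2)$, and a function $U:\Omega\to[1/C,C]$ with the following properties. Write $\Lambda_n=\exp(C\beta^n)$.

(a) $\big|\log|F^n(x)|+2^nU(x)\big|\le C$ for $x\in\Omega$ and $n\ge n_0$.

(b) For $n\ge n_0$, the measure $F^n_\#(\pi_0|_\Omega)$ has density at most $\Lambda_n|z|^{-d}$.

(c) Every level set of $U$ is $\pi_0$-null.

*Proof.* On a small ball $\mathcal V$ about $0$ we have $c|z|^2\le|F(z)|\le C|z|^2\le|z|/2$.

After discarding mass $\varepsilon_0/2$, we can arrange two things. First, $F^{n_0}$ maps the remaining set into a compact subset of $\mathcal V\setminus\{0\}$. Second, the image measures at times $n_0,\dots,n_0+m-1$ have bounded densities.

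(a) The numbers $a_n=-\log|F^n(x)|$ satisfy $|a_{n+1}-2a_n|\le C$. Hence $U=\lim2^{-n}a_n$ exists and satisfies (a). It is bounded above, and it is bounded away from zero if $\mathcal V$ is small enough.

(b) Put $q=2^m-2$ and $\lambda(dz)=|z|^{-d}dz$. The Jacobian of $F^m$ with respect to $\lambda$ is
$$
\operatorname{jac}(z)=\frac{|\det(F^m)'(z)|\,|z|^d}{|F^m(z)|^d}\asymp|z|^{-d(2^m-1)}|\det(F^m)'(z)| .
$$
As $t\to0$, the functions $t^{-d(2^m-1)}\det(F^m)'(tu)$ converge smoothly to $\det(Q^m)'(u)$ near $1\le|u|\le2$. Near each point of this annulus, regularity provides a directional derivative of order at most $q$ that is bounded away from zero. Shrinking $\mathcal V$ at the outset, the sublevel estimate and Fubini's theorem give
$$
\lambda\{\operatorname{jac}<\eta\}\le C\eta^{1/q}\quad\text{on every dyadic shell in }\mathcal V .
$$

Suppose the $\lambda$-density at time $n$ is at most $\Lambda\ge1$. By (a), it is supported on at most $C2^n$ shells. Discard the orbits with $\operatorname{jac}(F^nx)<(\varepsilon'4^{-n}/\Lambda)^q$. Their mass is at most $C\varepsilon'2^{-n}$, and these losses sum to at most $\varepsilon_0/2$ for small $\varepsilon'$.

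The retained preimages under $F^m$ are isolated, so their number is bounded by Gabrielov's theorem. The $\lambda$-density at time $n+m$ is therefore at most $C4^{qn}\Lambda^{q+1}$. Iterating in each residue class modulo $m$ gives (b) with $\beta=(2^m-1)^{1/m}$.

(c) For $z\in\mathcal V\setminus\{0\}$ let $\delta_k=|F^k(z)-Q^k(z)|/|Q^k(z)|$. Since $|Q(v)|\ge c|v|^2$, we have $\delta_{k+1}\le C(\delta_k+|z|)$ while $\delta_k\le\frac12$. Thus $\delta_k\le C^k|z|$ as long as the right side is at most $\frac12$.

Take $z=F^n(x)$ and $k=\lfloor\alpha2^n\rfloor$, with $\alpha>0$ small and $n$ large. If $U(x)=u_0$, then (a) and homogeneity give
$$
\big|\,2^k\log|z|+\log|Q^k(z/|z|)|+2^{n+k}u_0\,\big|\le C .
$$
On each ray, this confines $\log|z|$ to an interval of length $C2^{-k}$. By (b), $\pi_0\{U=u_0\}\le C\Lambda_n2^{-k}$. This tends to zero because $\beta<2$. ∎

### B.3 Proof of Theorem 3.3

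Fix $\varepsilon_0$ and take $\Omega$ from Lemma B.2. Suppose an orbit from $\Omega$ has $s\le|F^nx|\le s^{1-\gamma}$ for some $n\ge n_0$. Then $\log_2U(x)$ lies, modulo $1$, in a fixed arc of length $O(\gamma)+o(1)$. By Lemma B.2(c), we can fix $\gamma>0$ so that these orbits have mass at most $\varepsilon_0$ for small $\sigma$. Remove them and call the rest $\Omega'$.

Fix a large $n_1\ge n_0$. Lemma B.1 and disintegration provide $Z_0\sim\pi_0$, independent of $\mathcal F$, such that $Z_n=F^n(Z_0)$ satisfies $X_{n_1}-Z_{n_1}=o_{\mathbb P}(\kappa)$. The set $B$ is open and completely invariant, and $Z_{n_1}-F^{n_1}(X_0)\to0$. Hence $\mathbb P(X_0\in B,\ Z_0\notin B)\to0$.

On $\{Z_0\in\Omega'\}$, let $\ell$ be the first $n\ge n_0$ with $|Z_n|<s$. Then
$$
|\ell-\log_2\log(1/\sigma)|\le C,\qquad |Z_n|>s^{1-\gamma}\ \ (n_0\le n<\ell),\qquad \Lambda_n=\kappa^{-o(1)}\ \ (n\le\ell).
$$
From (3.2) we also have $\kappa^2\le\kappa^{\varepsilon/2}s$ and $s\le C\kappa^{3/2}$.

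Put $\varrho_n=\min(\kappa,|Z_n|)$. Discarding a small event at each step, we show that
$$
|X_n-Z_n|\le\varrho_n\Lambda_n^{-3}\qquad(n_1\le n<\ell).\tag{B.1}
$$
At $n=n_1$ this fails with probability $o(1)$. Let $E_n\subset\{Z_0\in\Omega',\ n<\ell\}$ be the retained event at step $n$, on which (B.1) holds.

**Step 1: the local covariance does not degenerate.** Condition on $\mathcal F$, and split $E_n$ according to the dyadic shell $a\le|Z_n|<2a$. There are at most $C2^n$ shells.

Fix one. Let $\mu'\le\mu_n$ be the law of $X_n$ restricted to this part of $E_n$, and put $\varrho=\min(\kappa,a)$. At most $C(a/\varrho)^d$ cells carry $\mu'$. Discard the cells with $\mu'(\square)<(\varrho/a)^d/\Lambda_n$, and those excluded by Lemma A.1(b) with $\Lambda=\Lambda_n$. This costs mass at most $C/\Lambda_n$.

Consider a retained cell and any slab of half-width $c_1\varrho\Lambda_n^{-2}$. If $X_n$ lies in both, then (B.1) places $Z_n$ in a set of volume at most $Cc_1\varrho^d\Lambda_n^{-2}$, provided $n_1$ is large. On this set its density is at most $\Lambda_na^{-d}$, by Lemma B.2(b) and independence from $\mathcal F$.

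For a small dimensional constant $c_1$, the slab thus carries at most half of $\mu'(\square)$. So the cell contains at least two particles, and $\mu'(\,\cdot\mid\square)$ has covariance at least $c\varrho^2\Lambda_n^{-4}I$. Lemma A.1 gives, at $x=X_n$,
$$
D\ge c,\qquad M\le C\Lambda_n,\qquad \operatorname{Cov}_x(z,z)\succeq\varrho_n^2\Lambda_n^{-6}I .
$$
Write $\zeta_n=\zeta_n^{(\iota)}$ and also discard $\{|\zeta_n|>\Lambda_n\}$. The total discarded probability is at most $C\sum_{n\ge n_1}2^n/\Lambda_n$, which is below $\varepsilon_0$ for large $n_1$.

**Step 2: arrival at the scale $s$.** By Lemma A.2(b),
$$
|K_n(X_n)-A(X_n)^+|\le C\Lambda_n^7\big(s^2/\varrho_n^2+\kappa^2/\varrho_n\big)=o(1).
$$
Near $0$ we have $|F'(z)|+|r(z)|\le C|z|$. Therefore
$$
|X_{n+1}-Z_{n+1}|\le Cs(1+|\zeta_n|)+C\Lambda_n^7\times
\begin{cases}\kappa|Z_n|,&|Z_n|\ge\kappa,\\ s^{1+\gamma}+\kappa^2,&|Z_n|<\kappa.\end{cases}\tag{B.2}
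$$

Suppose $n+1<\ell$. Then $|Z_n|\ge c\sqrt s\ge c\kappa^{1-\varepsilon/4}$, so the first case applies. Using $|Z_{n+1}|\asymp|Z_n|^2$, we obtain
$$
\frac{|X_{n+1}-Z_{n+1}|}{\varrho_{n+1}}\le C\Lambda_n^7\big(|Z_n|+\kappa^{1/2}+\kappa^{\varepsilon/4}+s^\gamma\big).
$$
Here $|Z_n|\le Ce^{-2^n/C}$ and $\Lambda_n=\kappa^{-o(1)}$. For large $n_1$ and small $\sigma$, the right side is at most $\Lambda_n^{-6}\le\Lambda_{n+1}^{-3}$. This proves (B.1).

Suppose instead $n+1=\ell$. Then $|Z_n|\le C\sqrt s$, and the last term of (B.2) is $o(s)$ in both cases. So $|X_\ell|\le Cs(1+|\zeta_{\ell-1}|)$. The time $\ell$ takes a bounded number of values. Hence there is a constant $L_0$ such that
$$
\mathbb P\big(X_0\in B,\ |X_n|>L_0s\text{ for all }n\le\log_2\log(1/\sigma)+C\big)\le4\varepsilon_0+o(1).\tag{B.3}
$$

**Step 3: particles that have arrived stay.** Assume the hypothesis of (i). Start at the first time at which $|X_n|\le L_0s$. Stop at time $N$, or earlier if one of the following occurs: $|X_n|>\kappa$; $M(X_n)>N^2$; or $|X_n|\le\kappa$ and the particle is alone in its cell.

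The second cause has probability at most $C/N$, by Lemma A.1(a). The third has probability at most $3^dN/J$. Both tend to zero, since $N\to\infty$ and $N=\kappa^{-o(1)}$.

Let $A_*=A(0)$, $\Pi_*=A_*A_*^+$ and $v_n=A_*X_n$. Before stopping, Lemma A.2(a) gives
$$
A_*K_n=\Pi_*SH^{-1}+O(\kappa^{\varepsilon/3}),\qquad r(X_n)=v_n+O(\kappa|v_n|).
$$
Since $0\preceq\Pi_*SH^{-1}\Pi_*\preceq I$, the conditional mean of $v_{n+1}$ has norm at most $(1+C\kappa^{\varepsilon/3})|v_n|+C\sigma$. Its conditional variance is at most $Cs^2$. Young's inequality and $N\sigma^2=s^2$ yield
$$
\mathbb E\big[|v_{n+1}|^2\mid\text{past}\big]\le(1+2/N)|v_n|^2+Cs^2 .
$$
The stopped process thus has second moment at most $C(L_0^2+N)s^2=O(N^2\sigma^2)=o(\kappa^2)$. Markov's inequality shows that the first cause of stopping has probability $o(1)$, and so does $|X_N|>LN\sigma$ after arrival. Together with (B.3) this proves (i), because $\varepsilon_0$ was arbitrary.

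**Step 4: proof of (ii).** Along a subsequence, $N$ is either constant or tends to infinity. In the first case Lemma B.1 applies, and $F^N(X_0)$ has a density. In the second case $n_1\le N<\ell$ for small $\sigma$. Then (B.1) gives $|X_N|\ge c\exp(-C2^N)=\sigma^{o(1)}$ on the retained event. ∎

### B.4 Proof of Proposition 3.2

Fix $m$. Consider the complex quadratic maps for which one of the two conditions fails at some $u\in\mathbb C^d\setminus\{0\}$. They form an algebraic set, because projection along $\mathbb P^{d-1}$ preserves algebraic sets. Real maps are Zariski dense, so one complex example suffices. For $d=1$ take $Q(u)=u^2$.

For $d\ge2$ we follow [12]. The two critical points of $h(z)=(z-2)^2/z^2$ are not periodic, since $2\mapsto0\mapsto\infty\mapsto1\mapsto1$. So every iterate of $h$ has local degree at most $4$.

The map induced by $h$ on $\operatorname{Sym}^{d-1}\mathbb P^1=\mathbb P^{d-1}$ is given by a quadratic $Q$ without nonzero roots. Local multiplicities multiply under composition. All iterates of the induced map therefore have multiplicity at most $k=(d-1)!\,4^{d-1}$.

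The Jacobian of a finite holomorphic germ is nonzero in its local algebra [1, §5]. That algebra has dimension at most $k$ here, so the Jacobian vanishes to order at most $k-1$. The same holds for $\det(Q^m)'$, because $Q^m$ is unramified along punctured lines. It remains to choose $m$ with $2^m\ge k+1$. ∎

## Appendix C. Proofs for long runs

Here $s=1$. We absorb $\sigma b$ into $r$, which changes $\Phi$ and $\nabla\Phi$ by $O(\sigma)$ uniformly. Fix $T$ and $R$, and let $\mathbb B_k$ be the closed ball of radius $R+k$ about the origin.

**Convention on constants.** Constants $C_0$ depend only on $d$, $d_y$ and the suprema of $|r|,|\mathcal G'|,|\mathcal G''|$. In particular, they do not depend on $R$. Constants $C$ may depend on all fixed data. We take $\kappa$ small once these are fixed.

In Sections C.1 and C.2 we have $n\le T/\kappa^2$, and we replace each $\zeta_n^{(i)}$ by zero when its norm exceeds $\log(1/\kappa)$. The perturbations stay centered. With probability tending to one, none of them is changed.

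### C.1 Independent reference particles

For a density $\pi$, let $\mathcal K[\pi](x)$ be $\kappa^{-2}$ times the gain (3.1), computed with $D=1$ from the measure $\chi_0(z-x)\pi(z)\,dz$. Here $\chi_0$ is a smooth cutoff supported in the unit ball and equal to one near the origin.

**Lemma C.1.** There are deterministic matrix fields $\bar{\mathcal K}_n$, supported in $\mathbb B_3$ and bounded in $C^1$, with the following property. The chain
$$
\bar\theta_{n+1}=\bar\theta_n-\kappa^2\bar{\mathcal K}_n(\bar\theta_n)\big(r(\bar\theta_n)-\zeta_n\big),\qquad\bar\theta_0\sim\pi_0,
$$
has densities $\pi_n$ with $\|\log\pi_n\|_{C^1(\mathbb B_4)}\le C$, and on $\mathbb B_2$
$$
|\bar{\mathcal K}_n-A^\top|\le C\kappa,\qquad|\bar{\mathcal K}_n-\mathcal K[\pi_n]|\le C\kappa^{d+3}.
$$

*Proof.* The density enters $\mathcal K[\pi]$ only through
$$
\frac{\pi(x+\kappa u)}{\pi(x)}=1+\kappa\int_0^1\frac{u\cdot\nabla\pi(x+t\kappa u)}{\pi(x)}\,dt .
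$$
So, for densities that are bounded below and bounded in $C^{k+1}$ on $\mathbb B_4$,
$$
\|\mathcal K[\pi]-A^\top\|_{C^k(\mathbb B_3)}\le C\kappa,\qquad
\|\mathcal K[\pi]-\mathcal K[\pi']\|_{C^k(\mathbb B_3)}\le C\kappa\|\pi-\pi'\|_{C^{k+1}(\mathbb B_4)}.\tag{C.1}
$$

Next let $v,v'$ be small smooth vector fields supported in $\mathbb B_3$. By the change-of-variables formula, push-forward under $\mathrm{id}+v$ multiplies the $C^k(\mathbb B_4)$ norm of a density by at most $1+C\|v\|_{C^{k+1}}$. It multiplies the minimum by at least $1-C\|v\|_{C^1}$. Replacing $v$ by $v'$ changes the result by at most $C\|\pi\|_{C^{k+1}}\|v-v'\|_{C^{k+1}}$ in $C^k$.

Apply this with $v=-\kappa^2\bar{\mathcal K}_n(r-\zeta)$, average over $\zeta$, and iterate $T/\kappa^2$ times. Fields bounded in every $C^k$ then produce densities that are bounded below and bounded in every $C^k$. Moreover,
$$
\sup_n\|\pi_n-\pi_n'\|_{C^k}\le C\sup_n\|\bar{\mathcal K}_n-\bar{\mathcal K}_n'\|_{C^{k+1}}.\tag{C.2}
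$$

Let $\chi$ be a cutoff equal to one on $\mathbb B_2$ and supported in $\mathbb B_3$. Define $\mathcal K_n^{(0)}=\chi A^\top$ and $\mathcal K_n^{(l+1)}=\chi\mathcal K[\pi_n^{(l)}]$, where $\pi^{(l)}$ is generated by $\mathcal K^{(l)}$. Induction using (C.1) and (C.2) gives $\|\mathcal K_n^{(l+1)}-\mathcal K_n^{(l)}\|_{C^k}\le C_{k,l}\kappa^{l+1}$. Take $\bar{\mathcal K}=\mathcal K^{(d+2)}$. ∎

### C.2 Stability

**Proposition C.2.** We have $X_n-\varphi_{n\kappa^2}(X_0)\to0$ in probability, uniformly in $n\le T/\kappa^2$.

*Proof.* Run $J$ reference particles with the same initial values and perturbations as PEKI. At a given step, denote the two ensembles by $\theta_i$ and $\bar\theta_i$, and put
$$
e_i=\frac{\theta_i-\bar\theta_i}\kappa,\qquad \mathcal K=\kappa^{-2}K_n,\qquad \delta_i=(\mathcal K-\bar{\mathcal K}_n)(\theta_i),\qquad a_i=1+|\mathcal K(\theta_i)| .
$$

**Step 1: isolated particles.** Call a particle *retired* from the first step at which it is alone in its cell, and *active* before that. Retired particles still move and interact, but we assume nothing about their positions.

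For an active particle, Lemma A.1(c), Jensen's inequality and $M(\theta_i)\le J$ give
$$
a_i\le C_0\Big(1+\int|u|^2d\mu^{\theta_i}\Big)\le C\log(1/\kappa),\qquad a_i^2\le C_0M(\theta_i).
$$
With probability tending to one, all initial particles have norm at most $\kappa^{-1/(2d)}$. We work on this event.

An active particle travels a total distance of at most $C\log^2(1/\kappa)$. So retirement can occur in only $C\kappa^{-d-1/2}$ cells. The retired fraction therefore grows by at most $C\kappa^{d+11/2}$ per step, and it never exceeds $C\kappa^{d+7/2}$.

**Step 2: a localized energy.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $|e|^2$ near $0$, is positive elsewhere, and equals $1$ for $|e|\ge1$. For active particles put $\psi_i=\psi(e_i)$ and $\tilde e_i=\frac12\nabla\psi(e_i)$. For retired particles put $\psi_i=1$ and $\tilde e_i=0$. Then $|\tilde e_i|^2\le C_0\psi_i$, and $\tilde e_i=0$ unless $|e_i|<1$.

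With a speed $c_0$ to be chosen, let
$$
\omega(x)=\Big(1+\exp\frac{|x|-R+c_0\kappa^2n}\kappa\Big)^{-1},\qquad\tilde\omega=\omega(1-\omega).
$$
The logarithms of both weights are $\kappa^{-1}$-Lipschitz. A direct computation gives
$$
|\omega(x)-\omega(x')|\le2\sinh\Big(\frac{|x-x'|}{2\kappa}\Big)\sqrt{\tilde\omega(x)\tilde\omega(x')}.\tag{C.3}
$$
Set $\omega_i=\omega(\theta_i)+\omega(\bar\theta_i)$, define $\tilde\omega_i$ likewise, and let
$$
\mathcal E=\frac1J\Big(\sum_{\rm active}\omega_i\psi_i+2\,\#\{\text{retired}\}\Big),\qquad\mathcal D=\frac1J\sum_{\rm active}\tilde\omega_i\psi_i .
$$
The inward motion of $\omega$ produces the damping term $\mathcal D$. It will absorb the errors coming from the poorly sampled tails.

**Step 3: sampling error.** Let $g$ be the standard Gaussian density, and put
$$
\mathfrak m(x)=J\kappa^d\pi_n(x),\qquad\hat r(u)=\frac{r(x+\kappa u)-r(x)}\kappa,\qquad\eta=\kappa^{(d+5)/2}.
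$$
Let $p$ be $f$, or $g$ times an entry of $1,\ u,\ \hat r,\ u\hat r^\top$ or $\hat r\hat r^\top$.

On $\mathbb B_2$ we have $\mathfrak m\eta^2\ge c/\kappa$. Apply Bernstein's inequality to the independent reference particles, on a net of polynomial size. With probability tending to one, every sum
$$
\mathfrak m(x)^{-1}\sum_jp\big((\bar\theta_j-x)/\kappa\big),\qquad x\in\mathbb B_2,\quad n\le T/\kappa^2,
$$
is within $\eta$ of its mean. The means are within $C\kappa$ of $\int p$, and the cutoff $\chi_0$ changes them by exponentially small amounts. In particular,
$$
\sum_{j:\,|e_j|\le1}f\big((\theta_j-x)/\kappa\big)\le C_0\mathfrak m(x).\tag{C.4}
$$
Stop the process at the first step at which the sampling bound fails or $\mathcal E>\kappa^{d+2}$. Steps 4–7 concern the time before stopping.

**Step 4: linearization of the gain.** For $x\in\mathbb B_2$ define the local error and the linear term
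$$
q(x)=\frac1{\mathfrak m(x)}\sum_j\psi_j\Big[f\Big(\frac{\theta_j-x}\kappa\Big)+f\Big(\frac{\bar\theta_j-x}\kappa\Big)\Big],
$$
$$
\mathcal L(x)=\frac1{\mathfrak m(x)}\sum_j\nabla^3g\Big(\frac{\theta_j-x}\kappa\Big)[\tilde e_j]\,A(x)^\top .
$$
Each test function containing $g$ satisfies
$$
|p(u)-p(u-e_j)-\nabla p(u)\cdot\tilde e_j|\le C_0\psi_j\big(f(u)+f(u-e_j)\big).
$$
So the normalized sums for the two ensembles differ by a term linear in the $\tilde e_j$, plus at most $C_0q$. By (C.4) and Cauchy–Schwarz, the linear terms are at most $C_0\sqrt q$. Likewise $|\mathcal L|\le C_0\sqrt q$.

We have
$$
\mathcal K=\operatorname{Cov}_x(u,\hat r)\big(\kappa^2\operatorname{Cov}_x(\hat r,\hat r)+DI\big)^{-1}.
$$
This is a smooth function of the normalized sums near their Gaussian values, and there $1-D\le C_0/\mathfrak m$.

At the Gaussian values, with $\kappa=0$ and $\hat r=Au$, the first variation of $\mathcal K$ corresponds to the test function $(uu^\top-I)g\,A^\top=(\nabla^2g)A^\top$. Taylor's theorem and Lemma C.1 thus give a constant $q_0=1/C_0$ such that
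$$
|\mathcal K-\bar{\mathcal K}_n-\mathcal L|\le C_0q+C\kappa\sqrt q+C\eta\qquad\text{wherever }q\le q_0.\tag{C.5}
$$

**Step 5: sums over one cell.** Fix a cell that meets $\mathbb B_1$. The functions $q,\mathfrak m,\omega,\tilde\omega$ vary on it by at most a factor $C_0$, and we evaluate them at its center. For sums over the active particles in the cell, we claim
$$
\sum\psi_ia_i\le C_0\mathfrak mq,\qquad\sum|\delta_i|^2\le C_0\mathfrak mq+C\mathfrak m\eta^2,\qquad
\sum|\tilde e_i||\delta_i|\le\mathfrak m\big(C_0q+C\eta\sqrt q\big),\tag{C.6}
$$
$$
\sum|\tilde e_i|\,|\delta_i-\mathcal L(\theta_i)|\le\mathfrak m\big(C_0q\min(1,\sqrt q)+C\kappa q+C\eta\sqrt q\big).\tag{C.7}
$$

The definition of $q$ and (C.4) give $\sum\psi_i\le C_0\mathfrak mq$ and $\sum|\tilde e_i|\le C_0\mathfrak m\sqrt q$. They also show that the cell holds at most $C_0\mathfrak m(1+q)$ particles, and that $JW\le C_0\mathfrak m(1+q)$ on it.

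If $q\le q_0$ throughout the cell, the claims follow from (C.5). Otherwise $q\ge1/C_0$, and Lemma A.1(a) gives $\sum a_i^2\le C_0J\sup_\square W\le C_0\mathfrak mq$. The claims then follow from $|\delta_i|\le C_0a_i$ and $|\mathcal L|\le C_0\sqrt q$.

Summation over the cells gives
$$
\sum_\square\omega\mathfrak mq\le C_0J\mathcal E,\qquad
\sum_\square\tilde\omega\mathfrak mq\le C_0J\mathcal D+CJ\kappa^{d+7/2},\qquad\sum_\square\mathfrak m\le CJ.\tag{C.8}
$$
In particular, $\omega q\le C\kappa^{-d}\mathcal E\le C\kappa^2$ on each cell. Since $\omega=\tilde\omega+\omega^2$, it follows that
$$
\omega q\min(1,\sqrt q)\le\tilde\omega q+C\kappa\,\omega q.\tag{C.9}
$$

**Step 6: the leading term cancels.** Let $\mathcal S=\sum_i\omega_i\,\tilde e_i\cdot\mathcal L(\theta_i)r(\theta_i)$, summed over the cells of Step 5. Put
$$
u_{ij}=\frac{\theta_j-\theta_i}\kappa,\qquad b_i=\frac{\omega_i\nabla\Phi(\theta_i)}{\pi_n(\theta_i)} .
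$$
Up to an exponentially small error, both indices may be taken to run over the particles in $\mathbb B_2$. The tensor $\nabla^3g$ is symmetric and odd. Exchanging $i$ and $j$ therefore gives
$$
\mathcal S=\frac1{J\kappa^d}\sum_{i,j}\nabla^3g(u_{ij})[\tilde e_i,\tilde e_j,b_i]
=\frac1{2J\kappa^d}\sum_{i,j}\nabla^3g(u_{ij})[\tilde e_i,\tilde e_j,b_i-b_j].
$$
Only pairs with $|e_i|,|e_j|<1$ contribute. For these, (C.3) and the bound on $\log\pi_n$ imply
$$
|b_i-b_j|\le\frac{e^{2|u_{ij}|}}{\sqrt{\pi_n(\theta_i)\pi_n(\theta_j)}}\Big(C_0\sqrt{\tilde\omega_i\tilde\omega_j}+C\kappa\sqrt{\omega_i\omega_j}\Big).
$$
Now $|\nabla^3g(u)|e^{2|u|}\le C_0f(u)$. The arithmetic–geometric mean inequality and (C.4) yield, up to the same error,
$$
|\mathcal S|\le J(C_0\mathcal D+C\kappa\mathcal E).\tag{C.10}
$$

**Step 7: the energy inequality.** Suppose a point $x$ moves by $\kappa^2v$ during one step, with $\kappa(c_0+|v|)\le\frac14$. Its weight $\omega$ then increases by at most $\kappa\tilde\omega(x)(2|v|-c_0/2)$. The absolute change is at most $\tilde\omega(x)$.

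By Step 1 this applies to active particles, and it also applies to reference particles. For an active particle,
$$
\Delta e_i=-\kappa\delta_i\big(r(\theta_i)-\zeta_i\big)+O\big(\kappa^2|e_i|(1+|\zeta_i|)\big),\qquad|\Delta e_i|\le1 .
$$
If $|e_i|>2$, then $\psi(e_i)$ does not change. Otherwise it changes by $2\tilde e_i\cdot\Delta e_i+O(|\Delta e_i|^2)$, and the weights at $\theta_i$ and $\bar\theta_i$ are comparable. Averaging over the centered perturbation gives
$$
\begin{aligned}
\mathbb E\big[\Delta(\omega_i\psi(e_i))\mid\text{past}\big]\le{}&\kappa\big(C_0-\tfrac{c_0}2\big)\tilde\omega_i\psi_i
+C_0\kappa\,\tilde\omega(\theta_i)\big(a_i\psi_i+|\tilde e_i||\delta_i|\big)\\
&-2\kappa\,\omega_i\,\tilde e_i\cdot\delta_ir(\theta_i)+C\kappa^2\big(\omega_i\psi_i+\omega(\theta_i)|\delta_i|^2\big).
\end{aligned}
$$

Sum over $i$. For $\theta_i\notin\mathbb B_1$, the terms containing $a_i$ or $\delta_i$ are exponentially small. In the term $\tilde e_i\cdot\delta_ir(\theta_i)$, write $\delta_i=\mathcal L(\theta_i)+(\delta_i-\mathcal L(\theta_i))$. Apply (C.6)–(C.10), use $\kappa\eta\sqrt q\le\kappa^2q+\eta^2$, and add the newly retired particles. The result is
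$$
\mathbb E[\Delta\mathcal E\mid\text{past}]\le\kappa\big(C_0-\tfrac{c_0}2\big)\mathcal D+C\kappa^2\mathcal E+C\kappa^{d+9/2}.
$$

Choose $c_0=2C_0$, which does not depend on $R$. Initially $\mathcal E\le C\kappa^{d+11/2}$. Gronwall's inequality bounds the expectation of the stopped energy by $C\kappa^{d+5/2}$. So the energy triggers stopping with probability at most $C\sqrt\kappa$.

Since $\omega\ge\frac12$ on the ball of radius $R-c_0T$, we conclude that
$$
\mathbb P\big(|\bar\theta_n^{(\iota)}|\le R-c_0T,\ |X_n-\bar\theta_n^{(\iota)}|\ge\kappa\big)\to0\quad\text{uniformly in }n.
$$
Inside $\mathbb B_2$, the reference chain is an Euler scheme for the gradient flow with step $\kappa^2$. Its drift error is $O(\kappa+\sigma)$, and its martingale part has variance $O(\kappa^2)$. It therefore converges to the flow. As $\nabla\Phi$ is bounded and $R$ is arbitrary, the proposition follows. ∎

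### C.3 Proof of Theorem 3.4

Part (i) follows from Proposition C.2, since $N\kappa^2=\kappa^2/\sigma^2$.

For (ii), consider a particle at $x$ that is not alone in its cell, and let $M=M(x)$. Then
$$
|K|^2\le CM\kappa^4,\qquad K=D^{-1}\operatorname{Cov}_x(z,r)+O(M\kappa^4).
$$
Let $h(z)=r(z)-r(x)-A(x)(z-x)$ and $a(z)=\nabla\Phi(x)\cdot z$. Completing the square,
$$
\nabla\Phi(x)\cdot\operatorname{Cov}_x(z,r)\,r(x)=\operatorname{Cov}_x\big(a,\ a+h\cdot r(x)\big)\ge-\tfrac14\operatorname{Var}_x\big(h\cdot r(x)\big)\ge-CM\kappa^4 .
$$
This holds however degenerate the local covariance is.

Take $\delta$ so small that $\Phi>\Phi(\theta^*)$ for $0<|x-\theta^*|\le\delta$. Let $\chi$ be a cutoff supported in this ball and equal to one on the concentric ball of radius $\delta/2$. Set
$$
\Psi=\chi\,(\Phi-\Phi(\theta^*))+1-\chi .
$$
Allowing for the shift $\sigma b$, we have $\Psi\ge-C\sigma$ everywhere. Outside the smaller ball, $\Psi\ge c_\delta>0$.

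While $X_n$ is in the smaller ball and is not alone in its cell, Taylor's theorem gives
$$
\mathbb E[\Psi(X_{n+1})\mid\text{past}]\le\Psi(X_n)+CM(X_n)\kappa^4 .
$$
By Lemma A.1(a), $\mathbb EM(X_n)\le C$. The probability of ever being alone in a cell of this ball is at most $CN\kappa^{-d}/J$, which tends to zero.

Fix $T$ and $\delta'<\delta/2$. Since $\sigma\ll\kappa$, the time $n_T=\lfloor T/\kappa^2\rfloor$ is less than $N$ for small $\sigma$. Optional stopping gives
$$
\mathbb P\big(|X_{n_T}-\theta^*|\le\delta',\ |X_N-\theta^*|>\delta\big)\le C_\delta\big(\delta'^2+N\kappa^4\big)+o(1).
$$
Here $N\kappa^4=\kappa^4/\sigma^2\to0$. By Proposition C.2,
$$
\mathbb P\big(X_0\in B,\ |X_{n_T}-\theta^*|>\delta'\big)\le\pi_0\{x\in B:|\varphi_T(x)-\theta^*|>\delta'/2\}+o(1).
$$
Let $\sigma\to0$, then $T\to\infty$, and finally $\delta'\to0$. ∎
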